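# The Optimal Performance Bound Obtainable from a Greedy Run in String and Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best performance bound that can be deduced from the function values seen by the greedy scheme. For monotone submodular set functions, and for three classes of string submodular functions, we show that the functions consistent with those values have an explicit pointwise greatest member. Its optimum is the smallest valid upper bound on the true optimum. It therefore dominates the bound of Van Over, Li, Chong, and Pezeshki (2024) and every other bound based on the same values. The bound is strongly NP-hard to compute, but it has a polynomial-time approximation scheme on every matroid. We also sharpen the greedy curvature bound of Conforti and Cornuéjols (1984), obtaining the exact worst-case ratio on uniform matroids and the exact order of the dependence on the horizon for general matroids. Finally, we disprove their $\alpha_G'$ bound, whose validity Van Over et al. left undecided.

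## I. Introduction

In a string optimization problem, one chooses $K$ actions in order so as to maximize an objective $f$. Exact solution is usually out of reach, so one often settles for the greedy string $G_K$, built by taking the largest available increment at each epoch. Any upper bound $B$ on the optimal value $f(O_K)$ then certifies that
$$\frac{f(G_K)}{f(O_K)}\ge \frac{f(G_K)}{B}.$$

Van Over, Li, Chong, and Pezeshki [1] introduced a bound $B_s$ that needs no evaluations beyond those of the greedy run. Their main result is
$$\frac{f(G_K)}{f(O_K)}\ge\frac{f(G_K)}{B_s}\ge\frac1K+\frac{K-1}{K\gamma_G},\tag{1}$$
where $\gamma_G=1/(1-\alpha_G)$ and $\alpha_G$ is the greedy curvature of [2]. However, $B_s$ uses only the function values from the first epoch. How much can be certified from the whole run? We answer this question exactly.

**Main contributions:**

1. We construct the greatest function $U$ that agrees with the greedy run, in each of four submodular classes (Theorem 1).
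2. We deduce that $B^*=\max U$ is the smallest valid bound, and that $B^*\le B_s$ (Theorem 2). Proposition 1 gives the smallest bound under the two minimal assumptions of [1].
3. On uniform matroids, we raise the right side of (1) to the exact worst-case ratio
$$\max_{1\le m\le K}\Big\{1-\Big(1-\frac1K\Big)^m+\frac{K-m}{K\gamma_G}\Big\}$$
(Theorem 3). The term $m=1$ is (1).
4. On general matroids, for fixed $1<\gamma<2$, we show that the worst-case ratio subject to $\gamma_G\le\gamma$ is $1/\gamma+\Theta(K^{p-1})$, where $(1+1/p)^p=\gamma$ (Theorem 4). Inequality (1) gives only $1/\gamma+\Theta(K^{-1})$.
5. We give a polynomial-time approximation scheme for $B^*$ (Theorem 5). No fully polynomial scheme exists unless P = NP (Theorem 6).
6. We show that the $\alpha_G'$ bound of [2] is false.

## II. Previous Work

**Category 1: Class Bounds.** For monotone submodular set functions, the greedy ratio is at least $1-(1-1/K)^K$ on uniform matroids [3] and at least $1/2$ on all matroids [4]. String versions of the first result appear in [5]–[7]. These guarantees are the same for every instance.

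**Category 2: Curvature Bounds.** Total curvature and greedy curvature originate in [2]. The extended greedy curvature of [8] is obtained by running the greedy scheme past the horizon. Each yields a guarantee that depends on the instance through one number.

**Category 3: Data-Dependent Bounds.** Nemhauser and Wolsey [9] wrote submodular maximization as an integer program with one inequality for each set. The online bound of [10] uses one such inequality at a time. Chakrabarty and Cote [11] construct dual solutions of the linear relaxation. Balkanski, Qian, and Singer [12] make further evaluations along long chains of sets. Zhang, Tang, and Tang [13] combine several base sets in one linear program.

In the set case, $B^*$ is the value of the integer program of [9] restricted to the greedy sets, so its *validity* there is classical. We are not aware of an earlier proof of its optimality, or of an approximation scheme for it.

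**The Van Over–Li–Chong–Pezeshki Bound.** The closest work is [1]. It proves that $B_s$ dominates the $\alpha_G$ and $\alpha_G''$ bounds of [2]. It also finds an error in the proof of the $\alpha_G'$ bound, but its example satisfies the bound itself.

**Organization:** Sections III and IV fix the setting and notation. Section V contains the results and their proofs. Section VI applies them to sensor coverage and welfare maximization, and Section VII concludes.

## III. Preliminaries for String Optimization

Let $\mathbb S$ be a set of $n$ symbols and $\mathbb S^*$ the set of finite strings over it. We write $S_i$ for the first $i$ symbols of $S=s_1s_2\cdots$, and $A\preccurlyeq B$ if $A$ is a prefix of $B$. The feasible strings form a prefix-closed set $\mathbb T$ of strings of length at most $K$, where $K\ge2$. Put
$$\mathbb S(A)=\{s:As\in\mathbb T\},\qquad \Delta(As)=f(As)-f(A).$$

An *optimal string* $O_K=o_1\cdots o_K$ maximizes $f$ over feasible strings of length $K$. A *greedy string* $G_K=g_1\cdots g_K$ has $g_{j+1}$ maximizing $\Delta(G_js)$ over $s\in\mathbb S(G_j)$, with ties broken arbitrarily. We assume that $G_K$ exists, $f(\varnothing)=0$, and $f(G_K)>0$.

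**Definition 1.** The relation $A\sqsubseteq B$ denotes one of four preorders:

1. *prefix order*: $A\preccurlyeq B$;
2. *factor order*: $A$ is a contiguous block of $B$;
3. *subsequence order*: $A$ is obtained from $B$ by deleting symbols;
4. *set order*: every symbol of $A$ occurs in $B$.

**Definition 2.** The class $\mathcal F_\sqsubseteq$ consists of the functions $f:\mathbb S^*\to\mathbb R$ with $f(\varnothing)=0$ that satisfy

1. *monotonicity*: $f(A)\le f(B)$ whenever $A\sqsubseteq B$;
2. *diminishing returns*: $\Delta(As)\ge\Delta(Bs)$ whenever $A\preccurlyeq B$.

**Remark 1.** The prefix order gives the monotone string submodular functions of [1]. The factor order adds the condition $f(AB)\ge f(B)$, used in [5] and [7]. The set order gives exactly the monotone submodular set functions of [2]. As in [2], $f$ is defined beyond the horizon, but the greedy bound never evaluates it there.

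The *free domain* consists of all strings of length at most $K$. In the *set case*, $\sqsubseteq$ is the set order and $\mathbb T$ consists of the orderings of the independent sets of a loopless matroid of rank $K$. We then identify strings with sets. Every base $S$ can be ordered so that
$$s_i\in\mathbb S(G_{i-1})\qquad(1\le i\le K).\tag{2}$$
To see this, choose $s_K,s_{K-1},\dots,s_1$ in turn by the augmentation axiom [2, Lemma 2.2].

## IV. Notation

**Definition 3.** Fix a string $G=g_1\cdots g_M$ and sets $R_0,\dots,R_M\subseteq\mathbb S$ with $g_{j+1}\in R_j$ for $j<M$. The *record* of $f$ is the list of values $f(G_js)$ for $s\in R_j$. The *greedy record* has $G=G_K$ and $R_j=\mathbb S(G_j)$.

For the set order we add the symbols of $G_j$ to $R_j$. This requires no evaluation, since their increments are zero.

Write $F_j=f(G_j)$ and $\delta_j=F_j-F_{j-1}$. When $R_0=\mathbb S$, let $d_j(s)$ be the most recently recorded increment of $s$:
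$$d_j(s)=\Delta(G_is),\qquad i=\max\{i'\le j:s\in R_{i'}\}.$$
Extend $d_j$ additively to strings and sets. For $f\in\mathcal F_\sqsubseteq$,
$$d_0\ge d_1\ge\dots\ge d_M\ge0,\qquad d_j(s)\ge\Delta(G_js),\qquad d_j(g_{j+1})=\delta_{j+1}.\tag{3}$$

**Definition 4.** A *cover* of $S$ is a pair $(j,Q)$ with $0\le j\le M$ and $S\sqsubseteq G_jQ$. Its *cost* is $F_j+d_j(Q)$. The *envelope* $U(S)$ is the least cost of a cover of $S$.

The pair $(0,S)$ is a cover, and only strings with $|Q|\le|S|$ are needed, so the minimum exists. For the set order, $d_j$ vanishes on $G_j$, and therefore
$$U(S)=\min_{0\le j\le M}\{F_j+d_j(S)\}\qquad(S\subseteq\mathbb S).\tag{4}$$
We call $F_j+d_j(S)$ *row* $j$ at $S$.

Let $\mathbb O$ be a set of feasible strings of length $K$ known to contain $O_K$. Unless stated otherwise, it contains all of them. Our bound and that of [1] are
$$B^*=\max_{S\in\mathbb O}U(S),\qquad B_s=\sum_{i=1}^K\ \max_{s\in\mathbb S(G_{i-1})\cap\mathbb S(\varnothing)}f(s).$$
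Let $\mathbb O_1$ be the set of feasible strings of length $K$ with $s_i\in\mathbb S(G_{i-1})\cap\mathbb S(\varnothing)$ for all $i$.

Finally, $\gamma_G$ is the least $\gamma\ge1$ such that $f(s)\le\gamma\Delta(G_js)$ for all $j<K$ and $s\in\mathbb S(G_j)$. If there is none, $\gamma_G=\infty$. This agrees with [1] when these increments are positive, as is assumed there.

## V. An Optimal Performance Bound

### A. Main Results

**Assumptions:** The first two are those under which [1] proves $f(O_K)\le B_s$.

- $\mathbf A_1$: $O_K\in\mathbb O_1$.
- $\mathbf A_2$: $f(O_K)\le\sum_i f(o_i)$.
- $\mathbf A_3$: $f\in\mathcal F_\sqsubseteq$ and $R_0=\mathbb S$.

We first find what $\mathbf A_1$ and $\mathbf A_2$ alone can certify.

**Proposition 1.** *Assume $\mathbf A_1$ and $\mathbf A_2$. Let $B_0$ be the largest of $f(G_K)$ and the sums $\sum_if(s_i)$ over $S\in\mathbb O_1$ with $S_{K-1}\ne G_{K-1}$. Then $f(O_K)\le B_0\le B_s$. Moreover, some function with the same greedy record satisfies $\mathbf A_1$ and $\mathbf A_2$ and has optimal value $B_0$.*

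*Proof.* If $O_{K-1}=G_{K-1}$, then $f(O_K)\le f(G_K)$. Otherwise $\mathbf A_1$ and $\mathbf A_2$ give $f(O_K)\le B_0$. Each of the sums is at most $B_s$, and $f(G_K)\le f(O_K)\le\sum_if(o_i)\le B_s$. Hence $B_0\le B_s$.

If $B_0=f(G_K)$, then $f$ itself has optimal value $B_0$. Otherwise take a string $S$ attaining $B_0$ and raise $f(S)$ to $B_0$. This value is not in the record. The string $S$ becomes optimal and satisfies both assumptions. ∎

On the free domain, $B_s-B_0$ is at most the gap between the two largest singleton values, as one sees by taking $S=sg_1\cdots g_1$. A larger gain thus requires more structure. **From now on we assume $\mathbf A_3$.**

We need two lemmas. The first is an instance of Topkis's principle that partial minimization preserves submodularity [14].

**Definition 5.** A *nested minimum* on a finite set $N$ is a function
$$L(A)=\min_j\{c_j+w_j(A)\},$$
where $\min_jc_j=0$ and $w_0\ge w_1\ge\dots\ge w_M\ge0$ are additive weights.

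**Lemma 1.** *A nested minimum is monotone and submodular, and $L(\varnothing)=0$.*

*Proof.* Only submodularity needs an argument. Let $a,b\notin A$ be distinct. Let rows $i$ and $j$ attain $L(A+a)$ and $L(A+b)$, where by symmetry $i\le j$. Since $w_i(a)\ge w_j(a)$,
$$L(A+a)+L(A+b)\ge[c_i+w_i(A)]+[c_j+w_j(A+a+b)]\ge L(A)+L(A+a+b).\qquad∎$$

**Lemma 2.** *Let $\sqsubseteq$ be the prefix, factor, or subsequence order. For every string $A$ and symbol $s$, there is a pair $(i,P)$ such that*
$$AT\sqsubseteq G_iPT\ \text{ for all strings }T,\qquad F_i+d_i(P)+d_i(s)\le U(As).$$

*Proof.* Take a cheapest cover $(j,Q)$ of $As$, and fix an occurrence of $As$ in $G_jQ$. Let $X$ be the part of $G_jQ$ strictly before the position used by the final $s$. Then $A$ equals $X$, is a suffix of $X$, or is a subsequence of $X$, according to the order. In each case $AT\sqsubseteq XT$ for all $T$.

If that position lies in $Q$, then $X=G_jP$ with $Ps\preccurlyeq Q$, and $(j,P)$ works. Otherwise $X=G_i$ and $s=g_{i+1}$ for some $i<j$. Then $(i,\varnothing)$ works, because $F_i+d_i(s)=F_{i+1}\le F_j$. ∎

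We now show that the envelope is itself an admissible objective.

**Theorem 1.** *For each of the four orders and every record, $U$ belongs to $\mathcal F_\sqsubseteq$ and has the same record as $f$. Every $h\in\mathcal F_\sqsubseteq$ with this record satisfies $h\le U$ on $\mathbb S^*$.*

*Proof.* For such an $h$ and any cover $(j,Q)$ of $S$, monotonicity, diminishing returns, and (3) give
$$h(S)\le h(G_jQ)\le F_j+d_j(Q).$$
Thus $h\le U$, and in particular $f\le U$. For $s\in R_j$, the cover $(j,s)$ gives $U(G_js)\le f(G_js)$. So $U$ has the same record as $f$. Also $U(\varnothing)=0$.

If $A\sqsubseteq B$, then every cover of $B$ covers $A$. Hence $U$ is monotone.

For the set order, diminishing returns follow from (4) and Lemma 1. For the other orders, fix a string $A$ and symbols $a,b$. Apply Lemma 2 to $Aa$ and to $Ab$, obtaining pairs $(i,P)$ and $(j,Q)$. Let $m=\max\{i,j\}$.

Append $ab$ to one of these two pairs whose index is $m$. The result covers $Aab$, and its cost has grown by
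$$d_m(a)+d_m(b)\le d_i(a)+d_j(b).$$
The other pair covers $A$. Adding the two costs gives
$$U(Aab)+U(A)\le U(Aa)+U(Ab).$$
So appending $a$ to $A$ does not increase the increment of $b$. Iterating gives diminishing returns. ∎

**Theorem 2.**

1. *We have $f(O_K)\le B^*$.*
2. *If a number $B$ bounds $\max_{\mathbb O}h$ for every $h\in\mathcal F_\sqsubseteq$ with the same record as $f$, then $B\ge B^*$.*
3. *For the greedy record,*
$$\frac{f(G_K)}{f(O_K)}\ge\frac{f(G_K)}{B^*}\ge\frac{f(G_K)}{B_s}$$
*holds in the set case and on the free domain. It holds on every domain if $\mathbf A_1$ is assumed and $\mathbb O=\mathbb O_1$.*

*Proof.* Part 1 follows from $f\le U$, and part 2 follows by taking $h=U$. For part 3, every $S\in\mathbb O_1$ has $U(S)\le d_0(S)\le B_s$. On the free domain, every string of length $K$ is in $\mathbb O_1$. In the set case, every base has an ordering in $\mathbb O_1$ by (2). ∎

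**Remark 2.** For the prefix order and the greedy record, Theorems 1 and 2 also hold for functions defined only on $\mathbb T$, as in [1]. Indeed, if $(j,Q)$ covers $S\in\mathbb T$, then either $S\preccurlyeq G_j$, or $S=G_jQ'$ with $Q'\preccurlyeq Q$. Proving $h(S)\le F_j+d_j(Q)$ then involves only feasible strings. The proof that $U\in\mathcal F_\sqsubseteq$ uses only (3).

The values that define total curvature can be included through the standard device of subtracting an additive part [15].

**Corollary 1.** *In the set case, suppose that $f(\mathbb S)$ and all the values $f(\mathbb S-s)$ are also known. Let $\ell$ be additive with $\ell(s)=f(\mathbb S)-f(\mathbb S-s)$. Let $f^\circ=f-\ell$, and let $U^\circ$ be its envelope. Then the greatest monotone submodular function agreeing with all the known values is the nested minimum*
$$\ell+\min\{U^\circ,f^\circ(\mathbb S)\}.$$

*Proof.* If $h$ is monotone submodular and agrees with the known values, then $h-\ell$ is monotone submodular, has the record of $f^\circ$, and is at most $f^\circ(\mathbb S)$. So the displayed function dominates $h$, and in particular $f$.

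It is a nested minimum, whose last row has offset $f^\circ(\mathbb S)$ and weights $\ell$. It equals $f$ on the record by Theorem 1. It equals $f$ at $\mathbb S$ and at each $\mathbb S-s$, because $f^\circ(\mathbb S-s)=f^\circ(\mathbb S)$. ∎

**Remark 3.** These results dominate any valid bound computed from one record. Examples are the greedy and total curvature bounds [2], the extended greedy curvature bound [8], the online bound [10], and the primal–dual certificate of [11]. The bound of [12] is a minimum over base sets, and each of its terms is dominated by $B^*$ for the corresponding chain. We claim no optimality for the joint use of several chains, as in the strongest programs of [13], which evaluate $f$ past the horizon.

### B. Sharp Greedy Curvature Bounds

From here on we use the greedy record. In the set case and on the free domain, diminishing returns give $\delta_1\ge\dots\ge\delta_K$. The next lemma supplies our extremal examples.

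**Lemma 3.** *Let $\{g_1,\dots,g_K\}$ be a base of a loopless matroid, and let $V$ be the set of remaining elements. Let $\delta_1\ge\dots\ge\delta_K>0$ have partial sums $F_j$. Put $d_j(g_i)=\delta_i$ for $j<i$ and $d_j(g_i)=0$ for $j\ge i$.*

*For $v\in V$, choose numbers $d_j(v)\in[0,\delta_{j+1}]$, nonincreasing in $j$, for those $j$ with $v\in\mathbb S(G_j)$. Repeat the last value for all larger $j\le K$.*

*Then $f(S)=\min_{0\le j\le K}\{F_j+d_j(S)\}$ is monotone submodular, $G_K$ is greedy for $f$ with recorded increments $d_j$, and $f$ equals its envelope.*

*Proof.* Lemma 1 gives the first claim. Let $s\in\mathbb S(G_j)$. At $G_js$, a row $i\le j$ equals $F_j+d_i(s)\ge F_j+d_j(s)$, with equality for $i=j$. A row $i>j$ is at least $F_{j+1}\ge F_j+d_j(s)$. Thus $f(G_js)=F_j+d_j(s)$, which is largest at $s=g_{j+1}$. The last claim follows from (4). ∎

**Theorem 3.** *Consider the set case on a uniform matroid, or the factor or subsequence order on the free domain. Let $q=1-1/K$. If $\gamma_G\le\gamma$, then*
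$$\frac{f(G_K)}{B^*}\ge\beta_K(\gamma):=\max_{1\le m\le K}\Big\{1-q^m+\frac{K-m}{K\gamma}\Big\}.$$
*For all $K\ge 2$ and $\gamma\ge1$, some instance on a uniform matroid with $\gamma_G\le\gamma$ has $f(G_K)/f(O_K)=\beta_K(\gamma)$.*

*Proof.* Let $S$ attain $B^*$. For these orders $S\sqsubseteq G_jS$, so every row at $S$ is at least $B^*$. In the set case let $I=\{i:g_i\in S\}$, and otherwise let $I=\varnothing$. Put
$$r=K-|I|,\qquad W=r\delta_K+\sum_{i\in I}\delta_i\ \ge K\delta_K.$$
We have $f(g_i)\le\gamma\delta_i$ for $i\in I$. Each of the other $r$ symbols $s$ of $S$ lies in $\mathbb S(G_{K-1})$, so $f(s)\le\gamma\delta_K$. Row $0$ therefore gives $W\ge B^*/\gamma$.

Let $i_1<\dots<i_r$ be the indices outside $I$. Put $\eta_l=\delta_{i_l}-\delta_K\ge0$ for $l\le r$, and $\eta_l=0$ for $l>r$. With $\sigma_l=\eta_1+\dots+\eta_l$, we have $F_K=W+\sigma_r$. We claim that
$$B^*\le W+\sigma_l+l\delta_K+K\eta_{l+1}\qquad(0\le l<K).\tag{5}$$

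For $l<r$, use row $j=i_{l+1}-1$. Its two terms satisfy
$$F_j=\sigma_l+l\delta_K+\sum_{i\in I,\,i\le j}\delta_i$$
and
$$d_j(S)\le\big(r+|\{i\in I:i>j\}|\big)(\delta_K+\eta_{l+1})\le r\delta_K+\sum_{i\in I,\,i>j}\delta_i+K\eta_{l+1}.$$
Adding them gives (5). For $l\ge r$, row $K$ gives $B^*\le F_K+r\delta_K\le W+\sigma_l+l\delta_K$, which is again (5).

Let $z_l=\sigma_l+lW/K$. Since $\delta_K\le W/K$, inequality (5) implies $B^*-z_l\le K(z_{l+1}-z_l)$. As $z_0=0$, we obtain $z_m\ge(1-q^m)B^*$. Hence
$$F_K\ge W+\sigma_m=z_m+\frac{K-m}{K}W\ge\Big(1-q^m+\frac{K-m}{K\gamma}\Big)B^*.$$

For tightness, apply Lemma 3 to the uniform matroid with $|V|=K$ and
$$d_j(v)=\delta_{j+1}=\tfrac1K\max\{q^j,1/\gamma\}\qquad(0\le j<K).$$
Then $\gamma_G=\delta_1/\delta_K\le\gamma$ and $F_K=\beta_K(\gamma)$. At $V$, each row $j<K$ is $F_j+K\delta_{j+1}\ge(1-q^j)+q^j=1$, and row $K$ exceeds row $K-1$. Row $0$ is at most $1$ at every base. So the optimal value is $1$. ∎

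**Remark 4.** The term $m=1$ is (1), and the term $m=K$ is the bound of [3]. Theorem 3 strictly improves (1) whenever $\gamma>K/(K-1)$. For $1\le\gamma\le e$,
$$\lim_{K\to\infty}\beta_K(\gamma)=\int_0^1\max\{e^{-t},1/\gamma\}\,dt=1-\frac{\ln\gamma}{\gamma}.$$
At $\gamma=e/(e-1)$, both earlier bounds tend to $0.632\ldots$, while $\beta_K$ tends to $0.710\ldots$

For general matroids, note that $(1+1/p)^p$ increases from $1$ to $2$ as $p$ runs through $(0,1)$.

**Theorem 4.** *Fix $1<\gamma<2$, and let $p\in(0,1)$ satisfy $(1+1/p)^p=\gamma$. There are constants $C_1,C_2>0$, depending only on $\gamma$, with the following properties. In the set case, $\gamma_G\le\gamma$ implies*
$$\frac{f(G_K)}{B^*}\ge\frac1\gamma+C_1K^{p-1}.$$
*For every $K$, some instance on a partition matroid with $\gamma_G\le\gamma$ has $f(G_K)/f(O_K)\le1/\gamma+C_2K^{p-1}$.*

*Proof.* Put $a=1-p$ and $\xi=1+1/p$. Then
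$$\xi^{1-a}=\gamma,\qquad \xi-a(\xi-1)=2.\tag{6}$$

*Lower bound.* Order a base attaining $B^*$ as in (2). For $i\le j$ we have $d_j(s_i)\le d_{i-1}(s_i)\le\delta_i$. For $i>j$ we have both $d_j(s_i)\le\delta_{j+1}$ and $d_j(s_i)\le f(s_i)\le\gamma\delta_i$. Thus, for $0\le j<K$ and $j\le l\le K$, row $j$ gives
$$B^*\le2F_j+(l-j)\delta_{j+1}+\gamma(F_K-F_l).\tag{7}$$
Let $D=\gamma F_K-B^*$. Taking $(j,l)=(0,1)$ gives $D\ge(\gamma-1)\delta_1>0$.

Let $F(t)$ be the piecewise linear interpolation of the $F_j$ on $[0,K]$. It is concave and nondecreasing. Put $Y(t)=F(t)+D/(2-\gamma)$. By interpolation, (7) holds for real $l=u\in[j,K]$. For noninteger $t\le u$ and $j=\lfloor t\rfloor$, it yields
$$\gamma F(u)\le D+2F_j+(u-j)\delta_{j+1}\le D+2F(t)+(u-t)F'(t).$$
Adding $\gamma D/(2-\gamma)$ to both ends gives
$$\gamma Y(u)\le2Y(t)+(u-t)Y'(t).\tag{8}$$

Suppose $K\ge\xi$. On $[1,K/\xi]$, define the Lipschitz function
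$$\Phi(t)=\xi\int_t^{\xi t}Y(u)u^{-a-1}\,du-(\xi-1)Y(t)t^{-a}.$$
By (6) and (8), at noninteger $t$,
$$\Phi'(t)=t^{-a-1}\big[\gamma Y(\xi t)-2Y(t)-(\xi-1)tY'(t)\big]\le0.$$
Since $Y$ is nondecreasing, $\Phi(t)\ge\kappa Y(t)t^{-a}$, where
$$\kappa=\xi\int_1^\xi v^{-a-1}\,dv-(\xi-1)=\xi\int_1^\xi(v^{-a-1}-v^{-2})\,dv>0.$$
Consequently
$$\kappa Y(t)t^{-a}\le\Phi(1)\le\xi^2Y(\xi)\le\xi^2\Big(\frac{\xi}{\gamma-1}+\frac1{2-\gamma}\Big)D.$$
Concavity gives $F_K\le\xi F(K/\xi)\le\xi Y(K/\xi)$. Hence $F_K\le CDK^a$ for a constant $C$ depending only on $\gamma$. The same holds for $K<\xi$, since then $F_K\le\xi\delta_1\le\xi D/(\gamma-1)$. Therefore
$$\frac{F_K}{B^*}=\frac1{\gamma-D/F_K}\ge\frac1\gamma+\frac{K^{-a}}{\gamma^2C}.$$

*Upper bound.* Apply Lemma 3 to the partition matroid with parts $\{g_i,v_i\}$, each of capacity one. Take $F_j=j^a$ and
$$d_j(v_i)=\min\{\gamma\delta_i,\delta_{j+1}\}\qquad(j<i).$$
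These numbers lie in $[\delta_i,\gamma\delta_i]$, so $\gamma_G\le\gamma$. At $V=\{v_1,\dots,v_K\}$, row $K$ equals $2F_K$. Each row $j<K$ equals the right side of (7) for some $l>j$.

By (6), the line $2+a(v-1)$ is tangent at $v=\xi$ to the concave function $\gamma v^a$, and so lies above it. Taking $v=l/(j+1)$ gives
$$\gamma l^a\le2(j+1)^a+a(l-j-1)(j+1)^{a-1}\le2F_j+2+(l-j)\delta_{j+1}.$$
Thus every row at $V$ is at least $\gamma K^a-2$. For large $K$, the greedy ratio is therefore at most $1/(\gamma-2K^{-a})$. The finitely many other values of $K$ are absorbed into $C_2$. ∎

**Remark 5.** For $\gamma=\sqrt3$, the worst-case ratio is $1/\sqrt3+\Theta(K^{-1/2})$. For any curvature, row $K$ gives $B^*\le2F_K$. Letting $\gamma\uparrow2$ in Theorem 4 then shows that the worst-case ratio tends to $1/2$ for every $\gamma\ge2$.

### C. Computing the Bound

We assume rational recorded values and an independence oracle for the matroid.

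For the prefix order on the free domain, $B^*$ has a closed form. If $G_j$ is the longest common prefix of $S$ and $G_K$, and $S=G_jQ$, then (3) gives $U(S)=F_j+d_j(Q)$. Hence
$$B^*=\max\Big\{F_K,\ \max_{0\le j<K}\ \max_{s\ne g_{j+1}}\big[F_j+d_j(s)+(K-j-1)\delta_{j+1}\big]\Big\}.\tag{9}$$

In the set case we must maximize a nested minimum over a matroid. Approximation schemes are known for a *fixed* number of linear objectives [16], whereas we have $K+1$ of them. We combine the count of fractional coordinates in [16] with the grouping and halving method used for bin packing [17], [18].

**Lemma 4.** *Let $L$ be a nested minimum with all weights at most $\theta>0$, and let $\mathcal P$ be the base polytope of a matroid on $N$. Put*
$$\Lambda=\max_{x\in\mathcal P}\min_j\{c_j+w_j\cdot x\}.$$
*Then some base $S$ has $L(S)\ge\Lambda-9\theta\log_2(2+\Lambda/\theta)$.*

*Proof.* The affine hull of a face of $\mathcal P$ is cut out by the rank equations of a chain of sets ending in $N$ [19]. Equivalently, $N$ is partitioned into blocks with prescribed integer sums. The dimension is the sum over blocks of the block size minus one, and singleton blocks carry integer coordinates. So a point on a face of dimension at most $k$ has at most $2k$ fractional coordinates.

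This gives the following operation. Given a point in a face and $k$ chosen rows, move to a vertex of the part of that face on which the chosen rows keep their values. The new point lies on a face of $\mathcal P$ of dimension at most $k$, and so has at most $2k$ fractional coordinates.

Start with an optimal $x$, and put $r=2+\Lambda/\theta$. Group the rows by $\lfloor y_j/\theta\rfloor$, where $y_j=\min\{w_j\cdot x,\Lambda\}$. There are at most $r$ groups. Apply the operation to the last row of each group, obtaining $x'$. If $l$ is the last row in the group of $j$, then
$$w_j\cdot x'\ge w_l\cdot x'=w_l\cdot x\ge y_j-\theta.$$
Since $c_j+y_j\ge\Lambda$, every row at $x'$ is at least $\Lambda-\theta$. At most $2r$ coordinates of $x'$ are fractional.

Now suppose the current point $x$ has a set $J$ of $m\ge8$ fractional coordinates. Restrict to the face on which the other coordinates are fixed. Group the rows by $\lfloor y_j/(8\theta)\rfloor$, where now
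$$y_j=\sum_{s\in J}w_j(s)x_s<m\theta.$$
There are at most $\lceil m/8\rceil\le m/4$ groups. Apply the operation to the last row of each. As before, every row loses at most $8\theta$, and at most $m/2$ coordinates remain fractional.

This step occurs at most $\log_2r-1$ times. Once $m<8$, fix the integer coordinates and move to any vertex of that face, losing at most $8\theta$ more. The total loss is at most $\theta+8\theta\log_2r\le9\theta\log_2r$. ∎

To make the weights small, we use partial enumeration, as in [20], followed by a truncation that leaves the relevant values unchanged.

**Theorem 5.** *Let $t\ge1$ be an integer and $\varepsilon_t=9\log_2(t+2)/t$. In the set case, on any matroid, one can compute from the record a number $B_t$ with*
$$(1-\varepsilon_t)B_t\le B^*\le B_t$$
*in time $n^t$ times a polynomial in the input size.*

*For the factor and subsequence orders on the free domain with $n>K$, the same holds with $\varepsilon_t+1/t$ in place of $\varepsilon_t$ and $(nK)^t$ in place of $n^t$.*

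*Proof.* We prove the first statement for the maximum $L^*$ of any nested minimum $L$ over the bases. If $K\le t$, enumerate the bases. Otherwise, for each independent set $E$ of size $t$, put
$$\theta=L(E)/t,\qquad N_E=\{s\notin E:L(E+s)-L(E)\le\theta\},$$
$$c_j'=c_j+w_j(E)-L(E),\qquad w_j'(s)=\min\{w_j(s),\theta\}.$$
These data define a nested minimum $L_E$ on $N_E$. We claim that
$$L(E\cup A)=L(E)+L_E(A)\qquad(A\subseteq N_E).\tag{10}$$
The left side is at least the right, because $w_j'\le w_j$. Conversely, fix $j$ and let $A'=\{s\in A:w_j(s)\le\theta\}$. By Lemma 1,
$$L(E\cup A)\le L(E\cup A')+\theta|A\setminus A'|\le L(E)+c_j'+w_j'(A).$$
Minimizing over $j$ proves (10).

Contract $E$ and restrict the matroid to $N_E$. Let $\Lambda_E$ be the value of the linear program in Lemma 4 for $L_E$. It is computable in polynomial time, since separation over a matroid base polytope is. Define
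$$B_t=\max_E\{L(E)+\Lambda_E\}.$$

Order an optimal base greedily with respect to $L$, and let $E$ be its first $t$ elements. Each remaining element has increment at most $L(E)/t$ over $E$. The remaining elements therefore form a base of the smaller matroid, and (10) gives $B_t\ge L^*$.

Now let $E$ attain $B_t$. If $\theta=0$, then $B_t=0$ and there is nothing to prove. Otherwise $\theta\le B_t/t$ and $\Lambda_E\le B_t$. The quantity $\theta\log_2(2+B_t/\theta)$ increases with $\theta$. So Lemma 4 and (10) give an independent set of value at least $(1-\varepsilon_t)B_t$. Extending it to a base proves the first statement.

For strings with $K\le t$, enumerate all strings $S$ of length $K$. Each $U(S)$ is computable in polynomial time, since $Q$ may be taken to be a suffix of $S$.

For $K>t$, view strings of length $K$ as the bases of a partition matroid on $\{1,\dots,K\}\times\mathbb S$, and let $L(S)=\min_j\{F_j+d_j(S)\}$. Then $U\le L$. Choose a symbol $z$ that does not occur in $G_K$. If $S$ starts with $z$, then every occurrence of $S$ in $G_jQ$ lies within $Q$, so $U(S)=L(S)$.

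By submodularity, some position can be deleted from a maximizer of $L$ at a loss of at most $L^*/K$. Prepend $z$ to what remains. Since $L$ is monotone and does not depend on the order of the symbols,
$$(1-1/K)L^*\le B^*\le L^*.$$
Applying the first part to $L$ completes the proof. ∎

**Remark 6.** In the set case, let $B_{\rm LP}$ be the value of the linear program in Lemma 4 for $U$. For a cardinality constraint, this is the basic unified program of [13] on the greedy sets. Row $0$ gives $B^*\le B_{\rm LP}\le B_s\le Kf(g_1)$, so $\min\{B_t,B_{\rm LP}\}$ is never worse than $B_s$. Lemma 4 also gives
$$B_{\rm LP}-B^*\le9f(g_1)\log_2(K+2).$$

The three bounds can all differ. In Lemma 3, take the uniform matroid with $K=2$, $(\delta_1,\delta_2)=(2,1)$, $V=\{v\}$, and $(d_0(v),d_1(v))=(2,1)$. Then $B_s=4$, $B_{\rm LP}=7/2$, and $B^*=3=f(G_2)$. Only $B^*$ certifies that the greedy solution is optimal.

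**Theorem 6.** *Computing $B^*$ from the greedy record is strongly NP-hard, even on uniform matroids. Unless P = NP, it has no fully polynomial-time approximation scheme.*

*Proof.* We reduce from deciding whether a graph has a stable set of size $k$. Let $K$ be the largest of $2$, $k$, and the number of edges. Add $K-k$ isolated vertices, obtaining a vertex set $V$. The question becomes whether $V$ contains a stable set of size $K$. List the edges as $e_0,\dots,e_{K-1}$, padding with empty sets.

Put $b_0=8K^2$ and $Z=Kb_0$. For $0\le j<K$, define
$$\delta_{j+1}=K\lceil b_j/K\rceil,\qquad b_{j+1}=b_j-\lceil b_j/K\rceil,\qquad d_j(v)=b_j-\mathbf 1[v\in e_j].$$
Then $F_j+Kb_j=Z$. For $j<K$ we have $b_j\ge(1-1/K)^jb_0-j\ge K^2$ and $b_{j+1}\le b_j-1$. So Lemma 3 applies to the uniform matroid of rank $K$. Consider a base $S$.

- If $g_i\in S$ for some $i<K$, then row $K-1$ is at most
$$F_{K-1}+(K-1)\delta_K\le Z-b_{K-1}+K(K-1)\le Z-2.$$
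- If $g_K\in S$, then row $0$ is at most $(K-1)\delta_1+\delta_2=Z-8K$.
- If $S\subseteq V$, then row $j<K$ equals $Z-|S\cap e_j|$, and row $K$ exceeds row $K-1$.

Thus $B^*\ge Z-1$ if the stable set exists, and $B^*\le Z-2$ otherwise. All recorded values are integers of size $O(K^3)$, which proves both claims. ∎

### D. A Counterexample

As quoted in [1], Remark 3.4 of [2] asserts that $f(G_K)/f(O_K)\ge1-\alpha_G'(K-1)/K$, where
$$\alpha_G'=\max_{s\notin G_{K-1},\ f(s)>0}\Big\{1-\frac{\Delta(G_{K-1}s)}{f(s)}\Big\}.$$

Take six points of weights $1,\dots,6$, each named by its weight. Let the symbols be the sets
$$a=\{6,5\},\quad b=\{6,4\},\quad c=\{5,3\},\quad y=\{2\},\quad z=\{1\}.$$
Let $f$ be the total weight covered, on the uniform matroid with $K=4$.

The unique greedy string is $abcy$, with value $11+4+3+2=20$. Both $y$ and $z$ are disjoint from $a\cup b\cup c$. Hence $\alpha_G'=0$, and the asserted bound says that the greedy string is optimal. But $f(bcyz)=21$, so the bound is false.

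## VI. Applications

### A. Multiagent Sensor Coverage

The coverage objective in [1] is
$$H(S)=\int_\Omega R(\mathbf x)\Big(1-\prod_i\big(1-e^{-\lambda_i\|\mathbf x-\mathbf s_i\|}\big)\Big)\,d\mathbf x,$$
where $\Omega$ is a bounded mission space and $R$ is an event density of total mass $\mu>0$.

**Homogeneous Sensors:** If all $\lambda_i$ equal $\lambda$, we are in the set case on a uniform matroid. Our certified ratio is at least that of [1] and at least $\beta_K(\gamma_G)>1-1/e$.

The gain can approach a factor of $K$. As $\lambda\to0$, every nonempty placement has value tending to $\mu$. Then $B_s\to K\mu$, while $B^*\le F_1+K\delta_2\to\mu$. The two certified ratios tend to $1/K$ and $1$, respectively.

**Nonhomogeneous Sensors:** If the $\lambda_i$ are nondecreasing, then $H$ is monotone string submodular on the free domain [1, Lemma 2]. By Remark 2, formula (9) is the optimal bound for that class. It takes $O(nK)$ arithmetic operations.

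### B. Social Welfare Maximization

Assigning items to agents with monotone submodular utilities is the set case on a partition matroid. Theorems 2, 4, and 5 apply, and the ratio certified by $B^*$ is at least $1/2$. For black-box utilities known only to satisfy $\mathbf A_1$ and $\mathbf A_2$, Proposition 1 applies instead.

## VII. Conclusion and Future Work

The values seen in a greedy run determine a greatest admissible objective, and its optimum is the best bound those values support. This bound can be approximated to any fixed accuracy in polynomial time on every matroid, and it yields sharp greedy curvature guarantees.

Two questions remain. One is to find the optimal bound for set functions that are assumed monotone and submodular only on the independent sets. The other is to decide which evaluations away from the greedy path reduce $B^*$ the most.
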